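# Sharp Bounds on the Outperformance Probability in Incomplete Itô Markets via Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximal probability of beating a self-financing fund with a given initial capital, in a market with one Itô stock and an arbitrary filtration. We assume that the fund, deflated by the minimal martingale density, is a true martingale. In a complete market, the terminal law of this martingale determines the probability. We find all values compatible with a given law when the market may be incomplete. They form a closed interval, whose upper end is the power of the Neyman–Pearson test and whose lower end is an explicit quantity guaranteed by Wald's sequential tests. The extremal markets depend on the capital and may have unbounded, path-dependent Sharpe ratios. As applications, we obtain a sharp inequality between the true advantage over a fair bet and its Neyman–Pearson counterpart, and we show that the worst market with the Black–Scholes law has one quarter of the Black–Scholes failure exponent.

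## 1 Introduction

An investor with capital $x<1$ wants to finish at time $T$ at least level with a fund $F$ that is worth $1$ today. Let $\widetilde V(x)$ be the largest probability with which this can be done while keeping wealth non-negative.

Föllmer and Leukert [12] recast this problem as a hypothesis test. In a complete market with pricing density $Z_T$, the Neyman–Pearson lemma gives

$$\widetilde V(x)=\inf_{y\ge0}\big\{xy+\mathbb E[(1-yZ_TF_T)^+]\big\};\tag{1.1}$$

see also [3, 6, 19]. In an incomplete market the null hypothesis is composite, and one must also minimize over the martingale densities [9, 15]. This minimization can rarely be carried out explicitly.

It is therefore tempting to use (1.1) with the density $Z^0_T$ of the minimal martingale measure (MMM). Leung, Song and Yang [15, Proposition 3.9] state that this is exact for constant and stock benchmarks in a stochastic factor model. That statement needs further hypotheses: Appendix A.2 gives a counter-example within their model. Conditions under which a single martingale measure suffices for all utility functions are studied in [13, 18], but they do not measure the error when it does not suffice. This leads to the following question.

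> **(Q)** If only the law of $Z^0_TF_T$ is known, which values can $\widetilde V(x)$ take?

We answer (Q) for markets with one Itô stock and an arbitrary filtration, assuming $\mathbb E[Z^0_TF_T]=1$. Let $\nu$ be the law of $1/(Z^0_TF_T)$ under the measure with density $Z^0_TF_T$. Theorem 3.2 shows that the possible values form exactly the interval $[\underline V_\nu(x),\overline V_\nu(x)]$, where

$$\overline V_\nu(x):=\inf_{y\ge0}\Big\{xy+\int(r-y)^+\nu(dr)\Big\},\tag{1.2}$$

$$\underline V_\nu(x):=\inf_{y\ge0}\Big\{xy+\sup_{0\le a<1<b}\frac{(1-a)(b-y)-\int(r-a)^+(b-r)^+\nu(dr)}{b-a}\Big\}.\tag{1.3}$$

The upper end is the MMM formula. The lower end comes from portfolios that stop when the likelihood ratio leaves $(a,b)$, as in Wald's test [21]. The main work is to show that, for every $\nu$ and $x$, there is a market in which nothing better is possible.

The gap can be large. The true advantage over a fair bet may be an arbitrarily small fraction of the one predicted by the MMM, and Theorem 3.7 gives the sharp relation between them. For a lognormal law with log-variance $s^2\to\infty$, the logarithm of the failure probability is asymptotic to $-s^2/2$ in the Black–Scholes market and to $-s^2/8$ in the worst market (Corollary 3.8).

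The key step is an exact formula for the least $L^1$ distance between the coordinates of a bimartingale [2] when one coordinate has a prescribed finitely supported law (Theorem 2.1). Its easy half uses a variant of Burkholder's weak-type function [7]. The other half uses staircase constructions, familiar from the theory of laminates [4, 8, 14], together with the uncrossing technique of combinatorial optimization [11]. Nested intervals also underlie Perkins' embedding [16], and orthogonal martingales were used in [10] to exhibit pathologies of the MMM. Earlier work on martingale transforms gives sharp bounds for particular functionals [7], distributional estimates up to constants [1], and Bellman functions under a boundedness constraint [20]. To our knowledge, neither the exact formula for a prescribed law nor the bound (1.3) has appeared before.

Section 2 treats bimartingales. Section 3 answers (Q) and gives the applications, and Section 4 concludes. The Appendix contains the construction of the extremal markets and the counter-example.

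## 2 Bimartingales with One Prescribed Law

A *bimartingale* is an $\mathbb R^2$-valued martingale $(U_k,Y_k)_{0\le k\le N}$ on a finite tree such that at most one coordinate moves at each node. Nodes at which neither moves are allowed, so bimartingales with a common starting point can be mixed by an initial lottery. To *split* a coordinate onto two values means to move it to those values with the probabilities that preserve its mean.

### 2.1 The Distance Formula

For an interval $I=[a,b]$ with $a<b$, define

$$G_I(u,v):=\frac{(u\wedge v-a)^+(b-u\vee v)^+}{b-a},\qquad g_I(u):=G_I(u,u),\qquad K_I(u,v):=(u-v)^++G_I(u,v).$$

We have $G_I(u,v)\le g_I(u)$. The function $g_I(u)$ increases with $I$ and is 1-Lipschitz in each of $u,a,b$. Direct computation gives

$$K_I(u,v)=\frac{(u-a)(b-v)}{b-a},\qquad u,v\in I.\tag{2.1}$$

For a law $\nu$ on $\mathbb R$ with finite mean $m$, and for $y\in\mathbb R$, set

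$$D_\nu(y):=\sup_I\Big\{G_I(m,y)-\int g_I\,d\nu\Big\},\qquad \Lambda_\nu(y):=(m-y)^++D_\nu(y).\tag{2.2}$$

Short intervals show that $D_\nu\ge0$, and $D_\nu$ is finite and 1-Lipschitz. If $\zeta\sim\nu$ and $\zeta'\sim\nu'$ have the same mean, then

$$|D_\nu(y)-D_{\nu'}(y)|\le\mathbb E|\zeta-\zeta'|.\tag{2.3}$$

**Theorem 2.1.** *Let $\nu$ have finite support and mean $m$, and let $y\in\mathbb R$. Over all bimartingales that start at $(m,y)$ and satisfy $U_N\sim\nu$,*

$$\min\mathbb E[(U_N-Y_N)^+]=\Lambda_\nu(y).$$

*There is a minimizer whose coordinates stay in $\operatorname{supp}\nu\cup\{m,y\}$.*

Equivalently, the least value of $\mathbb E|U_N-Y_N|$ is $|m-y|+2D_\nu(y)$.

*Proof of the lower bound.* If $v\in(a,b)$, then $K_I(\cdot,v)$ is piecewise affine with successive slopes $0$, $(b-v)/(b-a)$ and $1$. For other $v$ it equals $(\cdot-v)^+$. Thus $K_I$ is convex in $u$. Since $K_I(u,v)-K_I(v,u)=u-v$, it is also convex in $v$. Jensen's inequality at each node yields

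$$K_I(m,y)\le\mathbb E[K_I(U_N,Y_N)]\le\mathbb E[(U_N-Y_N)^+]+\int g_I\,d\nu.$$

Rearrange and take the supremum over $I$. $\Box$

### 2.2 Attainment via Staircases

Put $\ell:=m\wedge y$ and $h:=m\vee y$. Given $d\ge0$, define for $a\le\ell$ and $b\ge h$

$$\Sigma(a,b):=\int(u-a)^+(b-u)^+\nu(du)+d(b-a)-(\ell-a)(b-h).$$

Since $G_I(m,y)=0$ unless $m$ and $y$ are interior to $I$, we have $d\ge D_\nu(y)$ if and only if $\Sigma\ge0$ on this quadrant.

For $a<a'\le\ell$ and $h\le b<b'$, expanding the products gives

$$\begin{aligned}&\Sigma(a,b)+\Sigma(a',b')-\Sigma(a',b)-\Sigma(a,b')\\&\quad=(a'-a)(b'-b)-\int\big[(u-a)^+-(u-a')^+\big]\big[(b'-u)^+-(b-u)^+\big]\nu(du)\ \ge\ 0.\end{aligned}\tag{2.4}$$

The inequality holds because the two brackets lie in $[0,a'-a]$ and $[0,b'-b]$.

**Lemma 2.2.** *Let $\nu$ have finite support $A$, and let $d\ge0$. Let $\mathcal J(A)$ be the set of intervals $[a,b]$ with $a,b\in A$, $a<\ell$ and $b>h$.*

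*(i) $d\ge D_\nu(y)$ if and only if $\Sigma(a,b)\ge0$ for all $[a,b]\in\mathcal J(A)$.*

*(ii) In that case the intervals of $\mathcal J(A)$ with $\Sigma(a,b)=0$, which we call tight, are nested.*

*Proof.* (i) Only sufficiency needs proof. The function $\Sigma(a,\cdot)$ is piecewise affine on $[h,\infty)$ with break points in $A$. Its last slope is

$$\int(u-a)^+d\nu+d-(\ell-a)\ge m-\ell+d\ge0.$$

So it is minimized at $h$ or at a point of $A$. Likewise, as a function of $-a$, the last slope is

$$\int(b-u)^+d\nu+d-(b-h)\ge h-m+d\ge0,\tag{2.5}$$

so $\Sigma(\cdot,b)$ is minimized at $\ell$ or at a point of $A$. Finally, $\Sigma\ge0$ is obvious when $a=\ell$ or $b=h$.

(ii) Suppose $[a,b]$ and $[a',b']$ are tight, with $a<a'$ and $b<b'$. Then the left side of (2.4) is at most zero. But the integrand vanishes at the atom $a$, so the inequality in (2.4) is strict. This is a contradiction. $\Box$

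**Remark 2.3.** If $\nu$ is any integrable law on $[0,\infty)$ and $y\ge0$, then $\Sigma$ is affine in $a\le0$, and (2.5) gives $\Sigma(a,b)\ge\Sigma(0,b)$ there. Hence intervals in $[0,\infty)$ suffice in (2.2).

Next, we construct bimartingales for which a whole chain of intervals is tight.

**Lemma 2.4.** *Let $I_1\subsetneq\dots\subsetneq I_k$ be intervals such that consecutive ones share an endpoint, and let $m,y$ be interior to $I_1$.*

*(i) There is a bimartingale from $(m,y)$ such that $U_N$ takes values among the endpoints and*

$$\mathbb E[(U_N-Y_N)^+]+\mathbb E[g_{I_j}(U_N)]=K_{I_j}(m,y),\qquad j=1,\dots,k.\tag{2.6}$$

*(ii) Given $c\in[\ell,h]$, there is a bimartingale from $(m,y)$ such that $U_N$ takes values among the endpoints and $c$, (2.6) holds, and $\mathbb E[(U_N-Y_N)^+]=(m-y)^+$.*

*Proof.* The construction has $k$ stages. Write $I_1=[a,b]$. For (i), stage 1 splits first $U$ and then $Y$ onto $\{a,b\}$.

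For (ii), call the coordinate that starts at $h$ upper, and the other one lower. Stage 1 first splits the upper coordinate onto $\{c,b\}$, and continues as follows.

- If it goes to $b$, split the lower coordinate onto $\{a,b\}$.
- If it goes to $c$, split the lower coordinate onto $\{a,c\}$. If the latter goes to $a$, split the upper coordinate onto $\{a,b\}$.

These moves never reverse the order of the coordinates, so they preserve the mean of $(U-Y)^+$.

In both cases, stage 1 ends on the diagonal or at an off-diagonal corner of $I_1^2$. A path that ends a stage on the diagonal is frozen. If a path ends stage $j<k$ at an off-diagonal corner of $I_j^2$, then one coordinate equals the common endpoint of $I_j$ and $I_{j+1}$. Stage $j+1$ splits the other coordinate onto the endpoints of $I_{j+1}$. This leads to the diagonal or to an off-diagonal corner of $I_{j+1}^2$, again without reversing the order. In particular, the last claim of (ii) holds.

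Fix $j$. Until the end of stage $j$ the process stays in $I_j^2$, so $K_{I_j}(U,Y)$ is a martingale by (2.1). Afterwards, $(U-Y)^+$ is a martingale. Moreover, each path is then either frozen on the diagonal or keeps both coordinates outside the interior of $I_j$. So $G_{I_j}(U,Y)$ remains constant and equals $g_{I_j}(U_N)$. This proves (2.6). $\Box$

*Proof of attainment in Theorem 2.1.* Let $E=\operatorname{supp}\nu$. Let $\mathcal C$ be the set of pairs $(\mu,d)$, where $\mu$ is a law on $E$ with mean $m$ and $d\ge D_\mu(y)$. Call $(\mu,d)$ *realizable* if some bimartingale from $(m,y)$, with coordinates in $E\cup\{m,y\}$, satisfies

$$U_N\sim\mu,\qquad\mathbb E[(U_N-Y_N)^+]\le(m-y)^++d.$$

It suffices to show that every pair in $\mathcal C$ is realizable.

Realizability is preserved by mixing and by increasing $d$. The set $\mathcal C$ is closed, convex and finite-dimensional, and its only direction of recession is $(0,1)$. A closed convex set without lines is generated by its extreme points and extreme directions [17, Theorem 18.5]. We may therefore assume that $(\mu,d)$ is an extreme point.

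Let $A=\operatorname{supp}\mu$ have $n$ points, and let $I_1\subsetneq\dots\subsetneq I_k$ be the tight intervals for $(\mu,d)$. Consider the following linear system for a signed measure $\mu'$ on $A$ and a real number $d'$:

$$\mu'(A)=1,\qquad\int u\,d\mu'=m,\qquad d'+\int g_{I_j}\,d\mu'=G_{I_j}(m,y)\quad(j\le k).\tag{2.7}$$

If $d=0$, add the equation $d'=0$. The pair $(\mu,d)$ is the only solution. Otherwise it would lie on a line of solutions, and by Lemma 2.2(i) small steps in both directions along this line would stay in $\mathcal C$. Counting equations and unknowns gives

$$n\le k+1\ \text{ if }d>0,\qquad n\le k+2\ \text{ if }d=0.$$

On the other hand, $k\ge1$ strictly nested intervals have at least $k+1$ distinct endpoints, with equality only if consecutive intervals share an endpoint.

*Case $d>0$.* If $k=0$, then $\mu$ is the point mass at $m$, and the constant process works. If $k\ge1$, then $A$ consists of exactly $k+1$ endpoints, so Lemma 2.4(i) applies. The law of $U_N$ and the number $d'=\mathbb E[(U_N-Y_N)^+]-(m-y)^+$ solve (2.7). By uniqueness they equal $(\mu,d)$.

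*Case $d=0$.* There is a point $c\in A\cap[\ell,h]$. Otherwise an interval slightly larger than $[\ell,h]$ would miss $A$ and give $D_\mu(y)>0$.

If $k=0$, then $n\le2$. Since $\mu$ has mean $m$ and $c$ lies between $m$ and $y$, the set $A$ lies in a closed half-line with endpoint $y$. Move $U$ to the law $\mu$ in one step and keep $Y=y$.

If $k\ge1$, then $c$ is not an endpoint, so $A$ consists of $c$ and exactly $k+1$ endpoints. Lemma 2.4(ii) gives a solution of (2.7) with $d'=0$, which must be $(\mu,0)$. $\Box$

## 3 The Range of the Outperformance Probability

### 3.1 Characterization via Sequential Testing

Let $W$ be a Brownian motion on $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$. The filtration satisfies the usual conditions and may be larger than that of $W$. The interest rate is zero. The stock and the benchmark fund follow

$$dS_t=S_t\sigma_t(\theta_t\,dt+dW_t),\qquad dF_t=p_tF_t\,\frac{dS_t}{S_t},\quad F_0=1.$$

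Here $\sigma>0$, $\theta$ and $p$ are progressively measurable, with $\int_0^T(\sigma^2+\theta^2+p^2\sigma^2)\,dt<\infty$ a.s. Constant values of $p$ give the constant, stock and leveraged-fund benchmarks of [15]. We call such a specification a *market*. With $X^{x,\pi}=x+\int\pi\,dS$, the investor's value is

$$\widetilde V(x):=\sup\big\{\mathbb P\{X^{x,\pi}_T\ge F_T\}:\ X^{x,\pi}\ge0\big\}.$$

Write $\mathcal E$ for the stochastic exponential. The minimal martingale density is $Z^0=\mathcal E(-\int\theta\,dW)$, and

$$H:=Z^0F=\mathcal E\Big(-\int\alpha\,dW\Big),\qquad\alpha:=\theta-p\sigma.$$

The following is assumed for all markets.

**Assumption 3.1.** $\mathbb E[H_T]=1$.

Define $d\mathbb Q=H_T\,d\mathbb P$ and $R=1/H$. Under $\mathbb Q$, the process $B=W+\int\alpha\,dt$ is a Brownian motion, and the likelihood ratio $R$ is a martingale with $dR=\alpha R\,dB$.

We call the $\mathbb Q$-law $\nu$ of $R_T$ the *profile* of the market. It is a law on $(0,\infty)$ with mean 1. Since $\int f\,d\nu=\mathbb E[H_Tf(1/H_T)]$, it carries the same information as the $\mathbb P$-law of $Z^0_TF_T$.

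**Theorem 3.2.** *Let $\nu$ be a law on $(0,\infty)$ with mean 1, and let $0<x<1$.*

*(i) Every market with profile $\nu$ satisfies $\underline V_\nu(x)\le\widetilde V(x)\le\overline V_\nu(x)$.*

*(ii) Every number in this closed interval equals $\widetilde V(x)$ in some market with profile $\nu$, in which $\sigma>0$ and $p$ are any prescribed constants. The filtration can be that of a planar Brownian motion $(W,\hat W)$, except possibly at the lower endpoint when $\nu$ has infinite support.*

*(iii) If $\nu$ has no atoms, then $\underline V_\nu(x)<\overline V_\nu(x)$.*

For the proof, we measure wealth in units of the fund. By Itô's formula, $\xi=X^{x,\pi}/F$ satisfies $d\xi=\eta\,dB$, where $\eta=\sigma(\pi S-pX^{x,\pi})/F$. This relation can be solved for $\pi$. So the *relative wealths* are exactly the non-negative processes $x+\int\eta\,dB$, and success means $\xi_T\ge1$. The randomized value is

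$$V(x):=\sup\{\mathbb E[\xi_T]:\ \xi\text{ is a relative wealth},\ \xi_0=x,\ \xi\le1\},\qquad 0\le x\le1.$$

It is concave, and it is non-decreasing because its maximum is $V(1)=1$. The next lemma is a standard argument; compare the convexification at maturity in [5].

**Lemma 3.3.** *$\widetilde V=V$ on $[0,1]$.*

*Proof.* Stopping a relative wealth when it reaches 1 shows that $\widetilde V\le V$. Conversely, let $0\le\xi\le1$ and $t<T$. With $\Phi$ the standard normal distribution function, set

$$A=\big\{\Phi\big((B_T-B_t)/\sqrt{T-t}\big)<\xi_t\big\}.$$

On $[t,T]$, the digital option price $\mathbb Q\{A\,|\,\mathcal F_\cdot\}$ is a stochastic integral against $B$ that starts at $\xi_t$. Follow $\xi$ until $t$ and this process afterwards. The success probability is

$$\mathbb E^{\mathbb Q}[R_T1_A]\ge\mathbb E^{\mathbb Q}[R_t\xi_t]-\mathbb E^{\mathbb Q}|R_T-R_t|,$$

and the right side tends to $\mathbb E[\xi_T]$ as $t\uparrow T$. $\Box$

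**Lemma 3.4.** *Let $Y\ge0$ be a continuous $\mathbb Q$-local martingale with $Y_0=y$ and $\langle Y,W\rangle=0$. Then $\widetilde V(x)\le xy+\mathbb E^{\mathbb Q}[(R_T-Y_T)^+]$ for all $x\ge0$.*

*Proof.* We have $R_T1_{\{\xi_T\ge1\}}\le(R_T-Y_T)^++Y_T\xi_T$, and $Y\xi$ is a non-negative $\mathbb Q$-local martingale. $\Box$

We now introduce the sequential tests. For $I=[a,b]$ with $0\le a<1<b$, define

$$x_I:=\frac{1-a}{b-a},\qquad v_I:=b\,x_I-\int g_I\,d\nu.$$

**Lemma 3.5.** *Every market with profile $\nu$ satisfies $\widetilde V(x_I)\ge v_I$. Moreover,*

$$\sup_{0\le a<1<b}(v_I-yx_I)=\Lambda_\nu(y),\qquad y\ge0,\tag{3.1}$$

*so that $\underline V_\nu(x)=\inf_{y\ge0}\{xy+\Lambda_\nu(y)\}$.*

*Proof.* Let $\tau$ be the exit time of $R$ from $(a,b)$, capped at $T$. Then $\xi_t=(R_{t\wedge\tau}-a)/(b-a)$ is a relative wealth in $[0,1]$ that starts at $x_I$. Since $R_\tau\xi_\tau=b\xi_\tau-g_I(R_\tau)$,

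$$\mathbb E[\xi_T]=\mathbb E^{\mathbb Q}[R_\tau\xi_\tau]=bx_I-\mathbb E^{\mathbb Q}[g_I(R_\tau)].$$

If $\tau<T$, then $g_I(R_\tau)=0$. Hence $g_I(R_\tau)\le g_I(R_T)$, and Lemma 3.3 gives the first claim.

If $y\in I$, then (2.1) gives $v_I-yx_I=K_I(1,y)-\int g_I\,d\nu$. If $y\notin I$, then $v_I-yx_I\le(b-y)x_I\le(1-y)^+$. The value $(1-y)^+$ is approached by shrinking $I$ to $\{1\}$ with $x_I\to0$ or $x_I\to1$. Together with Remark 2.3, this proves (3.1). $\Box$

Theorem 2.1 allows us to make the bounds of Lemmas 3.4 and 3.5 meet. The following proposition is proved in Appendix A.1.

**Proposition 3.6.** *Fix a law $\nu$ on $(0,\infty)$ with mean 1, a number $y\ge0$, and constants $\sigma>0$ and $p$. For every $\varepsilon\ge0$ there are a market with profile $\nu$ and a process $Y$ as in Lemma 3.4 such that*

$$\mathbb E^{\mathbb Q}[(R_T-Y_T)^+]\le\Lambda_\nu(y)+\varepsilon.$$

*If $\varepsilon>0$ or $\nu$ has finite support, the filtration can be that of $(W,\hat W)$, with $\alpha$ vanishing on $[0,T/2]$ and depending only on the increments after $T/2$. There is also a market of this last form, with profile $\nu$, in which $R_T$ is a function of $W_T-W_{T/2}$.*

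*Proof of Theorem 3.2.* (i) The upper bound is Lemma 3.4 with constant $Y$. For the lower bound, let $y\ge0$ be a supergradient of $V$ at $x$. Lemma 3.5 gives

$$V(x)-xy\ge\sup_I\{V(x_I)-yx_I\}\ge\Lambda_\nu(y).$$

(ii) Since $\Lambda_\nu$ is continuous and non-negative, some $y\ge0$ minimizes $xy+\Lambda_\nu(y)$. Proposition 3.6 and Lemma 3.4 give markets with $\widetilde V(x)\le\underline V_\nu(x)+\varepsilon$. By (i), the choice $\varepsilon=0$ attains the lower endpoint.

For the upper endpoint, use the last market of Proposition 3.6. Choose a Neyman–Pearson test $\phi=1_{\{R_T>y\}}+\kappa1_{\{R_T=y\}}$, with $y\ge0$ and $\kappa\in[0,1]$ such that $\mathbb E^{\mathbb Q}[\phi]=x$. The martingale $M_t=\mathbb E[H_T\phi\,|\,\mathcal F_t]$ is an integral against $W$. By Itô's formula, $MR$ is a relative wealth that starts at $x$ and ends at $\phi$. Therefore

$$V(x)\ge\mathbb E^{\mathbb Q}[R_T\phi]=xy+\int(r-y)^+d\nu\ge\overline V_\nu(x).$$

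For the intermediate values, let $\alpha'$ belong to this market, and let $\alpha''$ belong to a Brownian market within $\varepsilon$ of the lower endpoint. For $\lambda\in[0,1]$, use $\alpha'$ on the event $\{\Phi(\hat W_{T/2}/\sqrt{T/2})\le\lambda\}$ and $\alpha''$ on its complement. This event is independent of the later increments, so the profile is still $\nu$.

The markets with parameters $\lambda$ and $\lambda'$ differ only after $T/2$, and only on an $\mathcal F_{T/2}$-event of probability $|\lambda-\lambda'|$. Freezing a relative wealth at time $T/2$ on that event transfers it from either market to the other. Thus $V(x)$ is 1-Lipschitz in $\lambda$, and the intermediate value theorem applies.

(iii) Choose $y$ with $\nu((y,\infty))=x$. It minimizes (1.2), so it suffices to show that $\Lambda_\nu(y)<\int(r-y)^+d\nu$. This is clear if $D_\nu(y)=0$, because $\nu$ charges both sides of $y$.

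Suppose $D_\nu(y)>0$. For $a<1<b$, comparing $g_I$ with its tangent at 1 gives

$$G_I(1,y)-\int g_I\,d\nu\le\int\min\Big\{2|r-1|,\frac{(r-1)^2}{b-a}\Big\}\nu(dr).$$

The right side tends to zero as $b-a\to\infty$, and the left side is at most $b-a$. So the supremum in (2.2) is attained at some $I$ with $1$ and $y$ in its interior. For this $I$,

$$\int(r-y)^+d\nu-\Lambda_\nu(y)=\int\Big[K_I(r,y)-\frac{(r-a)(b-y)}{b-a}\Big]d\nu+\int\big[g_I(r)-G_I(r,y)\big]d\nu.$$

Both integrands are non-negative. The first is positive outside $I$, and the second is positive on $(a,b)\setminus\{y\}$. Since $\nu$ has no atoms, the sum is positive. $\Box$

### 3.2 A Bound for All Profiles

A fair bet succeeds with probability $x$. We define the *edge* of a market, and the edge predicted by the MMM, by

$$\delta:=\sup_{0<x<1}\{\widetilde V(x)-x\},\qquad\bar\delta:=\sup_{0<x<1}\{\overline V_\nu(x)-x\}=\int(r-1)^+\nu(dr).$$

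Thus $\bar\delta$ is the total variation distance $\|\mathbb P-\mathbb Q\|$. Lemmas 3.4 and 3.5 and Proposition 3.6, with $y=1$, show that

$$\min\{\delta:\text{ markets with profile }\nu\}=D_\nu(1).\tag{3.2}$$

**Theorem 3.7.** *Every market satisfies $\delta\le\bar\delta\le\varphi(\delta)$, where $\varphi(0)=0$ and*

$$\varphi(d)=\begin{cases}\dfrac d2\Big(3+\log\dfrac1{2d}\Big),&0<d\le1/2,\\[2mm]2d-d^2,&1/2\le d\le1.\end{cases}$$

*For each $d\in(0,1)$, the supremum of $\bar\delta$ over markets with $\delta\le d$ equals $\varphi(d)$.*

*Proof.* The first inequality follows from Theorem 3.2(i). For $r\ge0$ we have

$$\frac12\int_0^1g_{[1-t,1+t]}(r)\,\frac{dt}t+2\int_2^\infty g_{[0,b]}(r)\,\frac{db}{b^2}=r\wedge1.$$

Indeed, the first term equals $\frac14((1-|r-1|)^+)^2$ and the second equals $1-((1-r/2)^+)^2$. Put $\psi(I)=g_I(1)-\int g_I\,d\nu$. Since $\bar\delta=1-\int(r\wedge1)\,d\nu$,

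$$\bar\delta=\frac12\int_0^1\psi([1-t,1+t])\,\frac{dt}t+2\int_2^\infty\psi([0,b])\,\frac{db}{b^2}.\tag{3.3}$$

By (3.2), $\psi(I)\le\delta\wedge g_I(1)$. Hence

$$\bar\delta\le\frac12\int_0^1\Big(\delta\wedge\frac t2\Big)\frac{dt}t+2\int_2^\infty\Big(\delta\wedge\frac{b-1}b\Big)\frac{db}{b^2}=\varphi(\delta).$$

For sharpness, note that the intervals in (3.3) form a chain along which $g_I(1)$ increases from 0 to 1. Let $I_1$ be the member with $g_{I_1}(1)=d$. Choose finitely many larger members, and insert further intervals so that consecutive ones share an endpoint. Let $\mu$ be the law of $U_N$ from Lemma 2.4(i), with $m=y=1$, and compute $\psi$ for $\mu$.

The law $\mu$ does not charge the interior of $I_1$, so (2.6) gives $\mathbb E[(U_N-Y_N)^+]=d$. Consequently:

- $D_\mu(1)\le d$, by Theorem 2.1;
- $\psi(I)=g_I(1)$ for $I\subset I_1$;
- $\psi(I)=d$ for every chosen member, by (2.6).

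Uniformly in $\mu$, the function $\psi$ is bounded and Lipschitz in the endpoints. As the chosen members become dense, (3.3) therefore gives $\int(r-1)^+d\mu\to\varphi(d)$.

Finally, the map $r\mapsto1+(1-\varepsilon)(r-1)$ moves $\mu$ into $(0,\infty)$. It multiplies both $D_\mu(1)$ and $\int(r-1)^+d\mu$ by $1-\varepsilon$. Now (3.2) supplies the required markets. $\Box$

Since $\varphi(d)/d\to\infty$ as $d\to0$, the ratio $\delta/\bar\delta$ has no positive lower bound.

For $F\equiv1$, a success event has probability at most $x$ under any equivalent local martingale measure $\mathbb Q'$. Hence $\delta\le\|\mathbb P-\mathbb Q'\|$, and the MMM $\mathbb Q$ satisfies $\|\mathbb P-\mathbb Q\|\le\varphi(\|\mathbb P-\mathbb Q'\|)$ for every such $\mathbb Q'$.

### 3.3 Markets with the Black–Scholes Profile

Let $\mathcal N$ be standard normal, and let $\nu_s$ be the law of $\exp(s\mathcal N-s^2/2)$. This is the profile of a market with constant coefficients and $s=|\theta-p\sigma|\sqrt T$. It is well known that $\overline V_{\nu_s}(x)=\Phi(\Phi^{-1}(x)+s)$; see [6].

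**Corollary 3.8.** *(i) For fixed $x\in(0,1)$, as $s\to\infty$,*

$$\log(1-\overline V_{\nu_s}(x))\sim-\frac{s^2}2,\qquad\log(1-\underline V_{\nu_s}(x))\sim-\frac{s^2}8.$$

*(ii) As $s\to0$, the least value of $\delta/\bar\delta$ over markets with profile $\nu_s$ tends to*

$$\sqrt{2\pi}\,\max_{t>0}\frac{\mathbb E[\mathcal N^2\wedge t^2]}{2t}\approx0.664.$$

*Proof.* (i) The first relation follows from the formula above. For the second, take $I=[0,1/x]$. Then $x_I=x$ and $g_I(r)\le r1_{\{r<1/x\}}$, so (3.1) yields

$$1-\underline V_{\nu_s}(x)\le1-v_I\le\Phi\Big(-\frac s2+\frac{\log(1/x)}s\Big).$$

Conversely, put $y=\int g_{[1/2,1]}\,d\nu_s\le1/8$. Every $I\subset[0,\infty)$ containing $y$ and $1$ contains $[1/2,1]$, and so $G_I(1,y)\le y\le\int g_I\,d\nu_s$. Remark 2.3 gives $\Lambda_{\nu_s}(y)=1-y$, whence

$$1-\underline V_{\nu_s}(x)\ge(1-x)y.$$

The lognormal density on $[1/2,1]$ shows that $y\ge cs^{-1}e^{-s^2/8}$ for $s\ge1$, with a constant $c>0$.

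(ii) The variable $(\exp(s\mathcal N-s^2/2)-1)/s$ tends to $\mathcal N$ in $L^1$. Hence $\bar\delta/s\to1/\sqrt{2\pi}$. By (2.3) and scaling, $D_{\nu_s}(1)/s\to D_\gamma(0)$, where $\gamma$ is the standard normal law. For this law, symmetry and (2.4) give

$$2\Sigma(a,b)=\Sigma(a,b)+\Sigma(-b,-a)\ge\Sigma(a,-a)+\Sigma(-b,b).$$

So symmetric intervals suffice in (2.2). For these, $g_{[-t,t]}(0)-g_{[-t,t]}(u)=(u^2\wedge t^2)/(2t)$, and (3.2) concludes the proof. $\Box$

The test $I=[0,1/x]$ holds the growth-optimal portfolio $x/Z^0$ until it catches the fund. Followed by the final bet of Lemma 3.3, this simple rule has the best exponent that the profile can guarantee.

## 4 Conclusions and Extensions

For a self-financing benchmark satisfying Assumption 3.1, the law of $Z^0_TF_T$ confines the outperformance probability to an explicit interval, and every point of that interval occurs. The Neyman–Pearson value is reached when claims on the terminal likelihood ratio can be replicated. Without that assumption, mixtures of sequential tests give the best possible guarantee.

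Two questions remain open. First, our bounds hold in the Markov factor model of [15] under Assumption 3.1, but our extremal markets need not belong to that class. The exact range within it, or under a bound on the Sharpe ratio, may be smaller. Second, we have treated only replicable benchmarks. For a general payoff, the dual cost involves a third random variable and Theorem 2.1 does not apply directly.

## A Appendix

### A.1 Proof of Proposition 3.6

It suffices to construct $\alpha$ and then set $\theta=\alpha+p\sigma$. Since $p\sigma$ is constant, $1/F=\mathcal E(-p\sigma B)$ is a $\mathbb Q$-martingale. Hence $Z^0$ is a $\mathbb P$-martingale, and the resulting market has an equivalent martingale measure.

*Step 1: a discrete process with law $\nu$.* Let $\varepsilon>0$ and $\zeta\sim\nu$. Let $\zeta'$ be the conditional expectation of $\zeta$ given a finite partition, chosen so that $\mathbb E|\zeta-\zeta'|\le\varepsilon/2$. Theorem 2.1, applied to the law of $\zeta'$, gives a bimartingale from $(1,y)$ with $U>0$ and $Y\ge0$.

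Append one step, with possibly infinitely many outcomes, in which $U$ moves according to the conditional law of $\zeta$ given $\zeta'$. Denoting the last index again by $N$, we obtain from (2.3)

$$U_N\sim\nu,\qquad\mathbb E[(U_N-Y_N)^+]\le\Lambda_\nu(y)+\varepsilon.$$

If $\nu$ has finite support, we can take $\zeta'=\zeta$ and $\varepsilon=0$.

*Step 2: a Brownian market.* Let $(W,\hat W)$ be a planar Brownian motion under $\mathbb P$, and fix $T/2=t_0<\dots<t_N=T$. We run the tree of Step 1 with modified transition laws. At a node where $U=u$, weight each child by $u'/u$, where $u'$ is its value of $U$. The martingale property makes this a probability law. At step $k$, select the child as a function of $W_{t_k}-W_{t_{k-1}}$ if $U$ moves at the current node, and as a function of $\hat W_{t_k}-\hat W_{t_{k-1}}$ otherwise.

Then $(1/U_k)$ is a $\mathbb P$-martingale for $(\mathcal F_{t_k})$. Set $H_t=\mathbb E[1/U_N\,|\,\mathcal F_t]>0$. On each time interval, given the current node, $H$ is either constant or an integral against $W$. Thus $H=\mathcal E(-\int\alpha\,dW)$ with $\alpha$ of the required form, and $R_T=U_N$. Under $\mathbb Q$ the tree has its original transition laws, so the profile is $\nu$.

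Interpolate the second coordinate by $\mathbb E^{\mathbb Q}[Y_N\,|\,\mathcal F_t]$. This process is constant during the steps at which $U$ moves. During the other steps $H$ is constant, so it is an integral against $\hat W$. It is therefore orthogonal to $W$, as required.

Applying the same construction to a single step from $1$ to $\nu$ gives the last assertion of the proposition.

*Step 3: the case $\varepsilon=0$.* Take the pairs $(R,Y)$ of Step 2 with $\varepsilon=1/n$, each under its own measure $\mathbb Q$. Time-change each pair by the inverse of $\langle R\rangle+\langle Y\rangle$. This gives non-negative continuous martingales $U^n,Y^n$ on $[0,\infty)$ and finite times $\tau_n$ such that

$$\langle U^n,Y^n\rangle=0,\qquad\langle U^n\rangle_t+\langle Y^n\rangle_t=t\wedge\tau_n.$$

The sum $U^n+Y^n$ is a Brownian motion from $1+y$, stopped at $\tau_n$ no later than it hits zero. So $(\tau_n)$ is tight. By the Burkholder–Davis–Gundy inequalities, the pairs $(U^n,Y^n)$ are tight, and their moments are bounded on compact time intervals.

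Along a subsequence, $(U^n,Y^n,\tau_n)$ converges in law to some $(U,Y,\tau)$. In the augmented filtration of $(U,Y)$, the processes $U$, $Y$ and $UY$ are martingales, and $U_t^2-t$ is a supermartingale. Hence $\langle U,Y\rangle=0$ and $d\langle U\rangle_t\le dt$.

The paths are constant after $\tau<\infty$, and the terminal values converge in law. Therefore $U_\infty\sim\nu$, and Fatou's lemma gives $\mathbb E[(U_\infty-Y_\infty)^+]\le\Lambda_\nu(y)$. Since $U_\infty>0$ has mean 1, the martingale $U$ is uniformly integrable and strictly positive.

Map $[0,\infty]$ onto $[0,T]$ by a deterministic time change that is smooth before the endpoint. Call the underlying measure $\mathbb Q$, and rename $U$ as $R$. Write $d\langle R\rangle_t=\beta_t^2\,dt$ with $\beta\ge0$. Adjoin an independent Brownian motion $B'$, and set

$$dB=1_{\{\beta>0\}}\beta^{-1}dR+1_{\{\beta=0\}}dB'.$$

By Lévy's theorem, $B$ is a Brownian motion. Also $dR=\beta\,dB$ and $\langle B,Y\rangle=0$. By Girsanov's theorem, $\alpha=\beta/R$, $d\mathbb P=R_T\,d\mathbb Q$ and $W=B-\int\alpha\,dt$ define the required market. $\Box$

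### A.2 A Counter-example in the Stochastic Factor Model

We show that the MMM formula can fail under the hypotheses of [15, Proposition 3.9]. The change of measure below is the one known to be optimal for power utility [22].

**Example A.1.** Let the factor be a Brownian motion $\hat W$ independent of $W$. Take $F\equiv1$, $\sigma\equiv1$ and $\theta_t=3+\tanh\hat W_t$. Both $\theta$ and $\theta-\sigma$ are bounded and bounded away from zero. Define

$$\Gamma=\int_0^T\theta_t^2\,dt,\qquad L=\frac{e^{-\Gamma/4}}{\mathbb E[e^{-\Gamma/4}]}.$$

Since $\Gamma$ is not constant, conditioning on $\hat W$ gives

$$\mathbb E\big[\sqrt{H_TL}\big]=\big(\mathbb E[e^{-\Gamma/4}]\big)^{1/2}>\mathbb E[e^{-\Gamma/8}]=\mathbb E\big[\sqrt{H_T}\big].$$

Now $\sqrt z=\frac14\int_0^\infty(1\wedge yz)\,y^{-3/2}dy$. So for some $y>0$,

$$\mathbb E[(1-yH_TL)^+]<\mathbb E[(1-yH_T)^+].$$

This $y$ minimizes (1.2) at $x=\nu((y,\infty))\in(0,1)$. The bounded martingale $Y_t=y\,\mathbb E[L\,|\,\mathcal F_t]$ is orthogonal to $W$, so it is also a $\mathbb Q$-martingale. Lemma 3.4 yields $\widetilde V(x)<\overline V_\nu(x)$. $\Box$

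The gap in [15] lies in its Lemma 3.10, which infers convex order of two stochastic exponentials from the order of their total variances. Its proof stops one time-changed Brownian motion at the total variance of the other. That variance need not be a stopping time for it, and the joint law need not be preserved.
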